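# A Sharp, Horizon-Free Pessimism Bound for Fixed-Dataset Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Buckman, Gelada and Bellemare bound the suboptimality of a pessimistic algorithm by the suboptimality of any comparator policy plus twice that policy's value uncertainty. We ask how small the uncertainty term can be made in tabular problems. We show that robust dynamic programming over empirical likelihood regions attains the value of every comparator in the worst environment whose outcome laws are close to the true ones in Rényi divergence. The radius at a state-action pair is a logarithm divided by its sample count, and does not depend on the discount. The guarantee has no burn-in and no remainder term. For every comparator and every vector of counts, we prove a lower bound that matches it within a factor $1+\eta$ in the amount of data, once the number of competing actions is quasi-polynomial. The guarantee implies the known variance-dependent and minimax rates, and stays informative at horizons where they are vacuous. For average reward, it reduces the number of samples required at each state from the square of the comparator's hitting radius to the smaller of its hitting radius and its mixing time, up to a logarithm. This requirement is optimal up to a constant.

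## 1 Introduction

In *fixed-dataset policy optimization* (FDPO), also called offline reinforcement learning, a learner must choose a policy from logged transitions alone. Buckman et al. (2021) explained why such a learner should be pessimistic. Their bound for a fully pessimistic algorithm reads

$$\mathrm{SubOpt}\le\inf_\pi\Big(\mathbb E_\rho[\mathbf v^*-\mathbf v^\pi]+2\,\mathbb E_\rho[\boldsymbol\mu^\pi]\Big),\tag{1}$$

where $\boldsymbol\mu^\pi$ is a value uncertainty for the comparator $\pi$. Apart from a logarithmic factor, their tabular choice of $\boldsymbol\mu^\pi$ involves only the state-action pairs that $\pi$ uses. We call a bound with this property a *single-policy guarantee*. Later work made the uncertainty smaller (Rashidinejad et al., 2021; Yin and Wang, 2021; Li et al., 2024; Zurek et al., 2025), and proved optimality on particular families of hard problems.

Our main contribution is a single-policy guarantee that is optimal for each comparator separately. We replace $2\boldsymbol\mu^\pi$ by the largest loss that $\pi$ can suffer when each of its outcome laws is moved within a Rényi ball (Theorem 2). We then show that any comparator, with any counts and any discount, can be surrounded by competing actions so that every algorithm suffers this loss (Theorem 3). With many actions the two radii agree, including the leading constant (Corollary 1).

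We next evaluate the guarantee. It always implies a Bernstein-type bound. Under a weak condition on the counts, it also implies a bound on the loss per step that does not grow with the horizon (Theorem 4). For average reward, this closes the quadratic gap between the upper and lower bounds of Zurek et al. (2025) on the coverage of rarely visited states (Corollary 2).

Optimization over likelihood regions is a classical idea. Our contribution is its finite-sample analysis and the matching converse. Appendix C describes the earlier work and the tools we borrow.

## 2 How Likelihood Controls the Errors of a Proxy

Suppose that $\hat x$ maximizes a proxy $\hat f$ for an objective $f$ with maximizer $x^*$. Theorem 1 of Buckman et al. (2021) gives

$$f(x^*)-f(\hat x)\le\underbrace{\inf_x\big([f(x^*)-f(x)]+[f(x)-\hat f(x)]\big)}_{(\mathrm A)}+\underbrace{\sup_x\big(\hat f(x)-f(x)\big)}_{(\mathrm B)}.$$

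We want a proxy that removes (B) at the least cost in (A).

For probability laws $P,Q$ with densities $p,q$, the Rényi divergence of order $\beta>0$ is

$$D_\beta(P\|Q)=\frac1{\beta-1}\log\int p^\beta q^{1-\beta},$$

and $D_1$ is the Kullback–Leibler divergence. Define the *lower expectation*

$$\underline{\mathbb E}_{\beta,\epsilon}[P,X]=\inf\{\mathbb E_QX:\ D_\beta(P\|Q)\le\epsilon\}.$$

The law $Q$ may put mass outside the support of $P$. For $\epsilon=\infty$ the lower expectation is $\inf X$.

**Theorem 1 (Errors of the likelihood proxy).** *Let $X$ be a bounded measurable function on a Polish space, attaining its minimum. Let $\hat P$ be the empirical law of $n\ge1$ independent draws from $P$. Let $L,u>0$ and $\beta\in(0,1)$.*

*(A) With probability at least $1-e^{-u}$,*
$$\underline{\mathbb E}_{1,L/n}[\hat P,X]\ge\underline{\mathbb E}_{\beta,\Lambda/n}[P,X],\qquad\text{where }\Lambda=L+\frac{\beta}{1-\beta}\,u.$$

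*(B) With probability at least $1-(n+1)e^{-L}$, we have $\underline{\mathbb E}_{1,L/n}[\hat P,X]\le\mathbb E_PX$.*

*Proof.* See Appendix A.1. Part (B) is known, and is reproved there for completeness. ∎

The two parts are used differently. Overestimation must be excluded for every choice, so $L$ pays for a large union bound. Underestimation matters only for the comparator, so $u$ can be much smaller. Since $L$ enters $\Lambda$ with coefficient one, the comparator pays for the large union bound only once.

## 3 FDPO Background

The environment has $S$ states, finitely many actions, start distribution $\rho$ and discount $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. A state-action pair $z=(s,a)$ produces an outcome $(r,s')\in[0,1]\times\mathcal S$ with law $P_z$. Policies are stationary and may be stochastic. The value of $\pi$ is $\mathbf v^\pi$, the optimal value is $\mathbf v^*$, and $\mathrm{SubOpt}(\pi)=\mathbb E_\rho[\mathbf v^*-\mathbf v^\pi]$.

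The dataset contains $n(z)\ge0$ draws from $P_z$, with empirical law $\hat P_z$. All draws are independent, and $N=\sum_zn(z)\ge1$. The counts are arbitrary. The sampling model of Buckman et al. reduces to this one by conditioning on the sampled pairs. A positive number divided by a zero count is read as $\infty$.

For a vector $\mathbf v$ on states, put
$$X_{\mathbf v}(r,s')=r+\gamma\mathbf v(s'),\qquad \mathrm{sp}(\mathbf v)=\max\mathbf v-\min\mathbf v.$$
For a function $g$ on pairs, put
$$(G^\pi g)(s)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^kg(z_k)\ \Big|\ s_0=s\Big].$$
Inequalities, products and square roots of vectors are taken entrywise.

All Bellman operators $T$ below are monotone and satisfy $T(\mathbf v+c)=T\mathbf v+\gamma c$ for constants $c$. They are therefore $\gamma$-contractions. Iteration gives the *comparison principle*: if $T\mathbf v\ge\mathbf v-c$, then the fixed point is at least $\mathbf v-Hc$. Likewise, if $T\mathbf v\le\mathbf v+c$, it is at most $\mathbf v+Hc$.

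Suppose that the chain of $\pi$ has a single recurrent class. We write $\nu$ for its stationary law, $J^\pi$ for its average reward, and $\mathbf h$ for its bias vector. Its *hitting radius* is
$$T_{\rm hit}=\min_{s^\circ}\max_s\mathbb E_s[\text{time to reach }s^\circ].$$
Its *mixing time* $t_{\rm mix}$ is the first $k\ge1$ for which every $k$-step law is within $1/4$ of $\nu$ in total variation. The mixing time may be infinite.

## 4 Additive Penalties

The algorithms behind (1) subtract a penalty from each empirical Bellman update. In the tabular case, Buckman et al. use a penalty of order $H/\sqrt{n(z)}$, up to a logarithm.

Bernstein's inequality reduces this to $\sigma(z)/\sqrt{n(z)}+H/n(z)$, where $\sigma(z)$ is the standard deviation of a one-sample update. With penalties of this kind, Yin and Wang (2021) obtained a variance-dependent bound for episodic problems. Li et al. (2024) obtained the discounted minimax rate $\widetilde O(\sqrt{H^3SC^*/N})$, where $C^*$ is the single-policy concentrability coefficient. When all counts are below $H$, however, the term $H/n(z)$ alone accumulates to more than the largest possible value.

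The strongest earlier result we know for long horizons is due to Zurek et al. (2025). They consider a deterministic policy $\pi$ with optimal average reward and one recurrent class, and assume that
$$n(s,\pi(s))\ge m\,\nu(s)+C\alpha\,T_{\rm hit}^2+4\quad\text{for every }s,\tag{2}$$
where $C$ is a constant and $\alpha$ is a logarithmic factor. They bound the loss in average reward by $O(\sqrt{S(1+\mathrm{sp}(\mathbf h))\alpha/m})$. Their lower bound shows that a term linear in $T_{\rm hit}$ is needed in (2).

Both lines of work summarize an outcome law by a variance and a range. We keep the whole law.

## 5 Likelihood Pessimism

### 5.1 The algorithm and its guarantee

**Definition 1.** Let $\delta\in(0,1)$ and $L=\log(4N/\delta)$. A *likelihood-pessimistic algorithm* computes the fixed point $\hat{\mathbf v}$ of
$$(\hat T\mathbf v)(s)=\max_a\ \underline{\mathbb E}_{1,L/n(s,a)}[\hat P_{s,a},X_{\mathbf v}]$$
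and returns a deterministic policy $\hat\pi$ attaining the maximum at $\hat{\mathbf v}$.

**Definition 2.** For $\beta,\Lambda>0$, the *worst plausible value* $\underline{\mathbf v}^\pi_{\beta,\Lambda}$ is the solution of
$$\mathbf v(s)=\sum_a\pi(a|s)\,\underline{\mathbb E}_{\beta,\Lambda/n(s,a)}[P_{s,a},X_{\mathbf v}].$$
The *Rényi uncertainty* of $\pi$ is $\boldsymbol\mu^\pi_{\beta,\Lambda}=\mathbf v^\pi-\underline{\mathbf v}^\pi_{\beta,\Lambda}$.

Both vectors have entries in $[0,H]$. They depend only on the true laws and the counts of the pairs that $\pi$ uses.

**Theorem 2 (Likelihood-pessimistic suboptimality bound).** *Fix $\beta\in(0,1)$ and let*
$$\Lambda=\log\frac{4N}{\delta}+\frac{\beta}{1-\beta}\log\frac{2S}{\delta}.\tag{3}$$
*With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$\mathbf v^{\hat\pi}\ \ge\ \hat{\mathbf v}\ \ge\ \underline{\mathbf v}^\pi_{\beta,\Lambda}.$$
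*In particular,*
$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\Big(\mathbb E_\rho[\mathbf v^*-\mathbf v^\pi]+\mathbb E_\rho[\boldsymbol\mu^\pi_{\beta,\Lambda}]\Big).$$

*Proof.* See Appendix A.2. ∎

The order $\beta$ appears only in the analysis, so it can be chosen to suit the environment.

The regions in Definition 1 are generally too small to contain the true laws. It suffices that they give a lower bound along one function per pair. Arguments of this kind usually discretize the possible values of a state, which puts $\log H$ into the radius. We compare the fixed points of two scalar contractions instead, so (3) contains no $H$.

### 5.2 The guarantee is optimal for every comparator

A deterministic comparator is described by an outcome law $P_s$ and a count $n(s)$ at each state. Fix any such description and any $\gamma$, and let $\underline{\mathbf v}_{\beta,\Lambda}$ be its worst plausible value. A *$K$-action extension* is an environment on the same states with $K$ actions. At each state $s$, some action has law $P_s$, and every action is sampled $n(s)$ times.

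**Theorem 3 (Lower bound for every comparator).** *Let $\beta>1$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Suppose that*
$$\Lambda=\log\frac{K\varepsilon}{2H^2}+\frac{\beta}{1-\beta}\log\frac{2S}{\delta}\tag{4}$$
*is positive. For every FDPO algorithm, possibly randomized, there is a $K$-action extension on which its output $\tilde\pi$ satisfies*
$$\mathbf v^{\tilde\pi}\le\underline{\mathbf v}_{\beta,\Lambda}+\varepsilon$$
*with probability at least $1-\delta$.*

*Proof.* See Appendix A.3. ∎

The expressions (3) and (4) have the same form, with $\beta$ on opposite sides of one. Taking both orders close to one makes the bounds meet.

**Corollary 1 (The bounds match).** *There is a universal constant $C$ with the following property. Let $\eta,\varepsilon,\delta\in(0,1)$, let $N_0=\sum_sn(s)\ge1$, and suppose that*
$$\log K\ge C\eta^{-2}\log\frac{2H}{\varepsilon}\,\log\frac{2SN_0}{\delta}.$$
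*For a suitable $\beta\in(0,1)$, let $\underline{\mathbf v}$ be the value that Theorem 2 guarantees on every $K$-action extension. If the counts are reduced to $\lfloor(1-\eta)n(s)\rfloor$, then every algorithm has a $K$-action extension on which $\mathbf v^{\tilde\pi}\le\underline{\mathbf v}+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.4. ∎

In this regime, and for $\delta<1/2$, no single-policy guarantee can exceed ours by more than $\varepsilon$ using a fraction $1-\eta$ of the data. This holds at every start state of every comparator.

### 5.3 The relationship to additive penalties

From now on take $\beta=1/2$ in Theorem 2, so that $\Lambda=\log(8NS/\delta^2)$. Write $\boldsymbol\mu^\pi=\boldsymbol\mu^\pi_{1/2,\Lambda}$, and define
$$\ell(z)=\min\Big\{2,\frac{\Lambda}{n(z)}\Big\},\qquad \mathbf c^\pi=G^\pi\ell,\qquad \sigma^2(z)=\mathrm{Var}_{P_z}X_{\mathbf v^\pi},\qquad B=1+\mathrm{sp}(\mathbf v^\pi).$$
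The vector $\mathbf c^\pi$ measures the total exposure of $\pi$ to poorly sampled pairs.

**Theorem 4 (Explicit bounds on the Rényi uncertainty).** *Let $\pi$ be any policy.*

*(a) For all counts,*
$$\boldsymbol\mu^\pi\le4\,G^\pi(\sigma\sqrt\ell)+10H\,\mathbf c^\pi.$$

*(b) If $\mathrm{sp}(\mathbf c^\pi)\le1/42$, then*
$$(1-\gamma)\boldsymbol\mu^\pi\le20\sqrt{B\,(1-\gamma)\mathbf c^\pi}.\tag{5}$$
*Under the same condition, $\boldsymbol\mu^\pi\le2\mathbf w+84\,\mathrm{sp}(\mathbf w)\,\mathbf c^\pi$, where $\mathbf w=G^\pi(2\sigma\sqrt\ell+B\ell)$.*

*Proof.* See Appendix A.6. ∎

Part (a) recovers the discounted rates of Section 4. Since $\sigma\le H/2$, it gives $\boldsymbol\mu^\pi\le17H\,G^\pi\sqrt\ell$. This is the Hoeffding uncertainty, accumulated under the true dynamics. Lemma 4 below gives $G^\pi\sigma^2\le5H^2$, so also $\boldsymbol\mu^\pi=O(H\sqrt{\mathbf c^\pi})$. For independently sampled pairs and a deterministic comparator with concentrability $C^*$, Chernoff's bound on its $S$ counts gives $\mathbb E_\rho[\mathbf c^\pi]=O(HSC^*\Lambda/N)$ with probability $1-\delta$. The minimax rate follows.

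Part (b) applies at arbitrarily long horizons. The quantity $(1-\gamma)\mathbf c^\pi$ is an average of $\ell$ along the comparator's path. The hypothesis allows the total exposure to be arbitrarily large, and asks only that it depend little on the start state. For example, if all the comparator's pairs have the same count $n$, then $\mathrm{sp}(\mathbf c^\pi)=0$ and the loss per step is at most $20\sqrt{B\Lambda/n}$.

**Corollary 2 (Average reward with optimal coverage).** *Let $\pi$ be a deterministic policy with one recurrent class, and put $\tau=\min\{t_{\rm mix},T_{\rm hit}\}$. Suppose that*
$$n(s,\pi(s))\ge84\,\tau\Lambda\quad\text{for every }s.\tag{6}$$
*Run the algorithm with $\gamma=1-1/N$. With probability at least $1-\delta$, the average reward of $\hat\pi$ from every state is at least*
$$J^\pi-30\sqrt{(1+\mathrm{sp}(\mathbf h))\,\Lambda\sum_s\frac{\nu(s)}{n(s,\pi(s))}}.\tag{7}$$
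*If also $n(s,\pi(s))\ge m\,\nu(s)$ for every $s$, the loss is at most $30\sqrt{S(1+\mathrm{sp}(\mathbf h))\Lambda/m}$.*

*Proof.* See Appendix A.7. ∎

This gives the rate of Zurek et al. with $T_{\rm hit}^2$ in (2) replaced by $\min\{t_{\rm mix},T_{\rm hit}\}$. The algorithm is not told $\pi$, $\tau$, $m$ or $\mathrm{sp}(\mathbf h)$.

## 6 Examples

**A rapidly mixing comparator.** Suppose that $\pi$ moves to a uniformly random state at each step, and $S\ge2$. Then $t_{\rm mix}=1$ and $T_{\rm hit}=S$. Condition (2) asks for at least order $S^2$ samples per state. Condition (6) asks for $84\Lambda$.

**The coverage requirement is necessary.** We adapt the two-state construction of Zurek et al. Fix integers $T\ge2$ and $j\ge1$. State 1 pays reward 1, and the comparator stays there. State 0 pays nothing, and the comparator leaves it with probability $1/T$. Then $J^\pi=1$, $\nu(1)=1$ and $\tau=\mathrm{sp}(\mathbf h)=T$.

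Let $Q$ pay the same rewards and switch states with probability $q=1/(jT)$. The divergence $D_2(P_s\|Q_s)$ is $-\log(1-q)\le2/(jT)$ at state 1. At state 0 it is at most $T^{-2}/q=j/T$.

Apply Theorem 3 with $\beta=2$, $\varepsilon=1$ and $H=10jT$. Write $\Lambda'$ for the value of (4), and choose
$$n(1)=\lfloor jT\Lambda'/2\rfloor,\qquad n(0)=\lfloor T\Lambda'/j\rfloor.$$
Then $Q$ lies in both Rényi balls. Its value, multiplied by $1-\gamma$, is at most
$$\frac12+\frac1{2(1+2q(H-1))}\le0.525.$$
The average reward of a policy is at most $1-\gamma$ times its largest discounted value. So every algorithm has an extension on which its average reward is at most $0.575$, with probability at least $1-\delta$.

For large $K$ we have $\Lambda\le2\Lambda'$. Each count is then at least $\lfloor\tau\Lambda/(2j)\rfloor$, while the loss allowed by (7) is $O(j^{-1/2})$. Taking $j$ to be a large constant shows that the factor 84 in (6) cannot be made arbitrarily small, for any algorithm. Both $\tau$ and the logarithm are needed.

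## 7 Discussion and Conclusion

The uncertainty term in the pessimism bound can be replaced by the comparator's loss over a product of Rényi balls. This one quantity gives the variance-dependent bound, the minimax rate and the optimal coverage requirement for average reward. It is also the loss that competing actions can force on every learner.

**Scope of the lower bound.** Corollary 1 is pointwise in the comparator and worst-case over the other actions. It does not assert optimality on each individual environment, which is unattainable even for bandits (Xiao et al., 2021). Theorem 3 applies with polynomially many actions, but the match within $1+\eta$ needs quasi-polynomially many. We do not determine the best guarantee for a small, fixed number of actions.

**Adaptively collected data.** Our proof uses independence of the samples at different states, given the counts. A logger that reacts to earlier outcomes can break this independence. Theorem 2 does not cover that setting.

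## Appendix A: Proofs

### A.1 Proof of Theorem 1

Shift $X$ so that its minimum is zero, attained at $y_0$. Let $y_1,\dots,y_n$ be the sample, and write $\hat m=\underline{\mathbb E}_{1,L/n}[\hat P,X]$. For $m>0$ and $\lambda\in[0,1]$, define
$$w_\lambda=1-\lambda+\lambda X/m\ \ge0,\qquad \Gamma_m(\lambda)=\prod_{i=1}^nw_\lambda(y_i).$$

**Lemma 1 (Duality).** *If $\max_\lambda\Gamma_m(\lambda)\le e^L$, then $\hat m\le m$. Otherwise $\hat m\ge m$.*

*Proof.* Let $w$ be $w_\lambda$ at a maximizing $\lambda$. Since $\Gamma_m(0)=1$, every $w(y_i)$ is positive. First-order optimality in the directions of $w_0=1$ and $w_1=X/m$ gives
$$\mathbb E_{\hat P}[1/w]\le1,\qquad\mathbb E_{\hat P}[X/w]\le m.$$
Complete the measure $\hat P/w$ to a probability law $Q$ by placing the remaining mass at $y_0$. Then $\mathbb E_QX\le m$ and $D_1(\hat P\|Q)\le\mathbb E_{\hat P}\log w$. This proves the first claim.

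For the second claim, suppose that $\mathbb E_{\hat P}\log w>L/n$. If $D_1(\hat P\|Q')\le L/n$, Jensen's inequality gives
$$\log\mathbb E_{Q'}w\ge\mathbb E_{\hat P}\log w-D_1(\hat P\|Q')>0.$$
Hence $\mathbb E_{Q'}X>m$. ∎

**Part (B).** Let $m=\mathbb E_PX$. If $m=0$, then $\hat m\le\mathbb E_{\hat P}X=0$ almost surely. Otherwise $\mathbb E\,\Gamma_m(\lambda)=1$ for each $\lambda$. The polynomial $\Gamma_m$ is a nonnegative combination of the terms $\lambda^k(1-\lambda)^{n-k}$, and
$$\lambda^k(1-\lambda)^{n-k}\le\binom nk^{-1}=(n+1)\int_0^1x^k(1-x)^{n-k}\,dx.$$
Thus $\max\Gamma_m\le(n+1)\int_0^1\Gamma_m$, whose expectation is $n+1$. Markov's inequality and Lemma 1 give the result.

**Part (A).** Let $m_0=\underline{\mathbb E}_{\beta,\Lambda/n}[P,X]$. The case $m_0=0$ is trivial, so fix $0<m<m_0$. Put $\theta=(1-\beta)/\beta$.

The function $\lambda\mapsto\mathbb E_Pw_\lambda^{-\theta}$ is lower semicontinuous by Fatou's lemma, and equals one at $\lambda=0$. It therefore attains a minimum $\varphi\in(0,1]$. Let $w$ be the corresponding $w_\lambda$. It is positive $P$-almost surely and does not depend on the sample.

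For $w'\in\{1,X/m\}$, consider the quotient
$$\frac{((1-x)w+xw')^{-\theta}-w^{-\theta}}{x},\qquad0<x\le\tfrac12.$$
Its expectation is nonnegative by minimality, and it is integrable at $x=1/2$. By convexity it decreases to $-\theta w^{-\theta-1}(w'-w)$ as $x\downarrow0$. Monotone convergence gives
$$\mathbb E_P[w^{-\theta-1}]\le\varphi,\qquad\mathbb E_P[w^{-\theta-1}X]\le m\varphi.$$

Complete $w^{-\theta-1}P/\varphi$ to a probability law $Q$ by adding mass at $y_0$. Then $\mathbb E_QX\le m<m_0$, so $D_\beta(P\|Q)>\Lambda/n$. Since $(1+\theta)(1-\beta)=\theta$, we also have
$$\int p^\beta q^{1-\beta}\ge\varphi^{\beta-1}\,\mathbb E_Pw^{-\theta}=\varphi^\beta.$$
Thus $D_\beta(P\|Q)\le-\theta^{-1}\log\varphi$, and so $\varphi\le e^{-\theta\Lambda/n}$. Markov's inequality now yields
$$\Pr\Big(\prod_iw(y_i)\le e^L\Big)\le e^{\theta L}\varphi^n\le e^{-\theta(\Lambda-L)}=e^{-u}.$$
By Lemma 1, $\Pr(\hat m\ge m)\ge1-e^{-u}$. Let $m\uparrow m_0$. ∎

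### A.2 Proof of Theorem 2

**No overestimation.** Fix a pair $z=(s,a)$ with $n(z)\ge1$. For $x\in\mathbb R$, let $\mathbf v_x$ be the unique vector satisfying
$$\mathbf v_x(s)=x,\qquad\mathbf v_x(s')=(\hat T\mathbf v_x)(s')\quad\text{for }s'\ne s.$$
This family does not depend on the samples at $s$. By contraction,
$$\|\mathbf v_x-\mathbf v_{x'}\|_\infty\le\max\{|x-x'|,\ \gamma\|\mathbf v_x-\mathbf v_{x'}\|_\infty\},$$
so $\|\mathbf v_x-\mathbf v_{x'}\|_\infty\le|x-x'|$. Hence the scalar maps
$$F(x)=\mathbb E_{P_z}X_{\mathbf v_x},\qquad\hat F(x)=\underline{\mathbb E}_{1,L/n(z)}[\hat P_z,X_{\mathbf v_x}]$$
are $\gamma$-Lipschitz. In particular, $F(x)-x$ and $\hat F(x)-x$ are strictly decreasing.

Let $x^\circ$ be the fixed point of $F$. The vector $\mathbf v_{x^\circ}$ is determined by $P_z$ and the samples at other states. Conditioning on those samples, Theorem 1(B) gives
$$\hat F(x^\circ)\le F(x^\circ)=x^\circ,\tag{8}$$
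except with probability $(n(z)+1)e^{-L}$. Summed over the sampled pairs, these probabilities are at most $2Ne^{-L}=\delta/2$. Assume that (8) holds for all sampled pairs.

Suppose that $\hat\pi(s)=a$, and put $\hat x=\hat{\mathbf v}(s)$. Then $\mathbf v_{\hat x}=\hat{\mathbf v}$ and $\hat F(\hat x)=\hat x$. By (8) we have $\hat x\le x^\circ$, and therefore $F(\hat x)\ge\hat x$. That is,
$$\hat{\mathbf v}(s)\le\mathbb E_{P_{s,\hat\pi(s)}}X_{\hat{\mathbf v}}.$$
If the chosen pair has no samples, the same inequality holds because $\hat{\mathbf v}(s)=\min X_{\hat{\mathbf v}}$. The comparison principle gives $\mathbf v^{\hat\pi}\ge\hat{\mathbf v}$.

**Limited underestimation.** Let $\mathbf v^\circ$ solve
$$\mathbf v^\circ(s)=\max_a\underline{\mathbb E}_{\beta,\Lambda/n(s,a)}[P_{s,a},X_{\mathbf v^\circ}],$$
and fix a maximizing action at each state. These objects are nonrandom. By comparison, $\mathbf v^\circ\ge\underline{\mathbf v}^\pi_{\beta,\Lambda}$ for every $\pi$.

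Apply Theorem 1(A) at the $S$ maximizing pairs, with $X=X_{\mathbf v^\circ}$ and $u=\log(2S/\delta)$. At an unsampled pair, both lower expectations equal $\min X$. With probability at least $1-\delta/2$ we obtain $\hat T\mathbf v^\circ\ge\mathbf v^\circ$, and hence $\hat{\mathbf v}\ge\mathbf v^\circ$. ∎

### A.3 Proof of Theorem 3

Write $\underline{\mathbf v}=\underline{\mathbf v}_{\beta,\Lambda}$, $p=\varepsilon/(2H^2)$ and $u=\log(2S/\delta)$. At each state choose a law $Q_s$ with
$$D_\beta(P_s\|Q_s)\le\frac{\Lambda}{n(s)},\qquad\mathbb E_{Q_s}X_{\underline{\mathbf v}}\le\underline{\mathbf v}(s)+\frac{\varepsilon}{2H}.$$
Draw actions $a_s$ independently and uniformly from the $K$ actions. Give $(s,a_s)$ the law $P_s$, and give every other action at $s$ the law $Q_s$. Let $\mathbb P$ be the joint law of these choices, the data and the output $\tilde\pi$.

Fix $s$, and let $\mathcal E_s$ be the event $\tilde\pi(a_s|s)>p$. Define $\mathbb Q$ like $\mathbb P$, except that the samples at $(s,a_s)$ are also drawn from $Q_s$. Under $\mathbb Q$ the output is independent of $a_s$. Thus $\tilde\pi(a_s|s)$ has mean $1/K$, and $\mathbb Q(\mathcal E_s)\le1/(Kp)$.

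The ratio $R=d\mathbb P/d\mathbb Q$ is a product of $n(s)$ independent likelihood ratios. It satisfies $\mathbb E_{\mathbb P}R^{\beta-1}\le e^{(\beta-1)\Lambda}$. Put
$$\Theta=\Lambda+\frac{u}{\beta-1}=\log(Kp)-u.$$
Then
$$\mathbb P(\mathcal E_s)\le\mathbb P(R>e^\Theta)+e^\Theta\,\mathbb Q(\mathcal E_s)\le e^{-u}+e^{-u}=\delta/S.$$

By a union bound and averaging, there is a fixed choice of $(a_s)$ for which, with probability at least $1-\delta$, no $\mathcal E_s$ occurs. Since $X_{\underline{\mathbf v}}\in[0,H]$, on that event
$$\sum_a\tilde\pi(a|s)\,\mathbb E_{P_{s,a}}X_{\underline{\mathbf v}}\le\underline{\mathbf v}(s)+\frac{\varepsilon}{2H}+pH=\underline{\mathbf v}(s)+\frac\varepsilon H$$
for every $s$. The comparison principle finishes the proof. ∎

### A.4 Proof of Corollary 1

**Lemma 2 (Orders near one).** *Let $t,p\in(0,1)$ and $Q'=(1-p)Q+pP$. Then*
$$D_{1+t}(P\|Q')\le\kappa\,D_{1-t}(P\|Q),\qquad\text{where }\kappa=\frac{1+t}{1-t}\,p^{-2t}.$$

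*Proof.* Let
$$\psi_\beta(x)=\frac{x^\beta-1-\beta(x-1)}{\beta(\beta-1)}.$$
Then $\psi_\beta(1)=\psi_\beta'(1)=0$ and $\psi_\beta''(x)=x^{\beta-2}$. It follows that $\psi_{1+t}\le p^{-2t}\psi_{1-t}$ on $[0,1/p]$. The density $dP/dQ'$ takes values in this interval, and
$$\mathbb E_{Q'}\,\psi_\beta\Big(\frac{dP}{dQ'}\Big)=\frac{e^{(\beta-1)D_\beta(P\|Q')}-1}{\beta(\beta-1)}.$$
The right side is at least $D_\beta(P\|Q')/\beta$ for $\beta>1$, and at most this quantity for $\beta<1$. Hence $D_{1+t}(P\|Q')\le\kappa D_{1-t}(P\|Q')$.

Finally, the integral defining $D_{1-t}(P\|Q)$ is concave in $Q$ and largest at $Q=P$. So $D_{1-t}(P\|Q')\le D_{1-t}(P\|Q)$. ∎

Take $p=\varepsilon/(2H^2)$ and $t=\eta/(20\log(1/p))$. Since $p\le1/2$, we have $\kappa\le e^{\eta/4}$.

Let $\Lambda^+$ be (3) with $\beta=1-t$ and $N=KN_0$, so that $\underline{\mathbf v}=\underline{\mathbf v}_{1-t,\Lambda^+}$. Let $\Lambda^-$ be (4) with $\beta=1+t$ and accuracy $\varepsilon/2$. Each of $\Lambda^+$ and $\Lambda^-$ differs from $\log K$ by at most
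$$\frac2t\log\frac{2S}\delta+\log\frac{4N_0}\delta+\log\frac{4H^2}\varepsilon.$$
For large enough $C$, this is at most $(\eta/4)\log K$. Therefore
$$\frac{(1-\eta)\kappa\Lambda^+}{\Lambda^-}\le\frac{e^{-\eta/2}}{1-\eta/4}\le1.$$
So the reduced counts $n'(s)=\lfloor(1-\eta)n(s)\rfloor$ satisfy $\Lambda^-/n'(s)\ge\kappa\Lambda^+/n(s)$.

Replacing $Q$ by $Q'$ changes the mean of $X_{\underline{\mathbf v}}$ by at most $pH$. Lemma 2 thus gives
$$\underline{\mathbb E}_{1+t,\Lambda^-/n'(s)}[P_s,X_{\underline{\mathbf v}}]\le\underline{\mathbf v}(s)+pH.$$
By comparison, the worst plausible value for order $1+t$, budget $\Lambda^-$ and counts $n'$ is at most $\underline{\mathbf v}+pH^2=\underline{\mathbf v}+\varepsilon/2$. Theorem 3 adds a further $\varepsilon/2$. ∎

### A.5 Three perturbation lemmas

Fix $\pi$. Call a family of outcome laws $Q=(Q_z)$ *plausible* if $D_{1/2}(P_z\|Q_z)\le\Lambda/n(z)$ for every $z$. Write $G_Q$ for $G^\pi$ under these laws, and put $(Q\mathbf f)(z)=\mathbb E_{Q_z}\mathbf f(s')$. Let $A^\pi$ average a function of pairs over the action chosen by $\pi$. Then $G_Q=(I-\gamma A^\pi Q)^{-1}A^\pi$.

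**Lemma 3 (One step).** *If $Q$ is plausible and $X$ takes values in an interval of length $R$, then*
$$|\mathbb E_{P_z}X-\mathbb E_{Q_z}X|\le2\sqrt{\ell(z)\,\mathrm{Var}\,X}+R\,\ell(z).$$
*The variance may be taken under either law.*

*Proof.* The integral $\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}$ is at most $\min\{2,D_{1/2}(P_z\|Q_z)\}\le\ell(z)$. Write
$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$
Integrate against $X-\mathbb E_{P_z}X$, and apply Cauchy–Schwarz to the first term. The argument is symmetric in the two laws. ∎

**Lemma 4 (Total variance).** *Let $Q$ be any family of laws. Suppose that $\mathbf f\ge0$, $g\ge0$ and $\mathbf f\le A^\pi(g+\gamma Q\mathbf f)$. Then*
$$G_Q\,\mathrm{Var}_Q(\gamma\mathbf f)\le2\,\mathrm{sp}(\mathbf f)\,G_Qg.$$

*Proof.* Subtracting $\min\mathbf f$ preserves the hypotheses, so assume that $0\le\mathbf f\le R=\mathrm{sp}(\mathbf f)$. Let $\mathbf y=\gamma A^\pi Q\mathbf f$. Then
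$$\mathbf f^2-\mathbf y^2\le2\mathbf f(\mathbf f-\mathbf y)\le2R\,A^\pi g.$$
By Jensen's inequality and $\gamma^2\le\gamma$,
$$A^\pi\mathrm{Var}_Q(\gamma\mathbf f)\le\gamma A^\pi Q(\mathbf f^2)-\mathbf y^2\le2R\,A^\pi g-(I-\gamma A^\pi Q)(\mathbf f^2).$$
Apply the nonnegative matrix $(I-\gamma A^\pi Q)^{-1}$ and drop the term $-\mathbf f^2$. ∎

**Lemma 5 (Change of visitation).** *Suppose that $Q$ is plausible and $\mathrm{sp}(\mathbf c^\pi)\le1/42$. Then $G_Q\ell\le4\mathbf c^\pi$. Moreover, for $g\ge0$ and $\mathbf f=G^\pi g$,*
$$G_Qg\le2\mathbf f+84\,\mathrm{sp}(\mathbf f)\,\mathbf c^\pi.$$

*Proof.* Put $R=\mathrm{sp}(\mathbf f)$, $e=\gamma(Q-P)\mathbf f$ and $\mathbf E=G_Q|e|$. We have $\mathbf f=A^\pi(g-e+\gamma Q\mathbf f)$. Hence $G_Qg\le\mathbf f+\mathbf E$, and Lemma 4 gives
$$G_Q\mathrm{Var}_Q(\gamma\mathbf f)\le2R\,(G_Qg+\mathbf E).$$
By Lemma 3 and Cauchy–Schwarz,
$$\mathbf E\le2\sqrt{2R\,(G_Qg+\mathbf E)\,G_Q\ell}+R\,G_Q\ell\le\tfrac13(G_Qg+\mathbf E)+7R\,G_Q\ell.$$
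So $\mathbf E\le\frac12G_Qg+\frac{21}2R\,G_Q\ell$, and therefore
$$G_Qg\le2\mathbf f+21R\,G_Q\ell.\tag{9}$$
For $g=\ell$ we have $21R\le1/2$, so (9) gives $G_Q\ell\le4\mathbf c^\pi$. Substituting this into (9) proves the second claim. ∎

### A.6 Proof of Theorem 4

Write $\underline{\mathbf v}=\underline{\mathbf v}^\pi_{1/2,\Lambda}$ and $\boldsymbol\mu=\mathbf v^\pi-\underline{\mathbf v}$.

**Part (a).** Let
$$e(z)=\mathbb E_{P_z}X_{\underline{\mathbf v}}-\underline{\mathbb E}_{1/2,\Lambda/n(z)}[P_z,X_{\underline{\mathbf v}}]\ \ge0.$$
Subtracting the two Bellman equations gives $\boldsymbol\mu=G^\pi e$. The standard deviation of $X_{\underline{\mathbf v}}$ is at most $\sigma+\sqrt{\mathrm{Var}_P(\gamma\boldsymbol\mu)}$. Lemma 3 therefore gives
$$e\le2\sigma\sqrt\ell+2\sqrt{\ell\,\mathrm{Var}_P(\gamma\boldsymbol\mu)}+H\ell\le2\sigma\sqrt\ell+\frac{\mathrm{Var}_P(\gamma\boldsymbol\mu)}{4H}+5H\ell.$$
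By Lemma 4, $G^\pi\mathrm{Var}_P(\gamma\boldsymbol\mu)\le2H\boldsymbol\mu$. Applying $G^\pi$ yields
$$\boldsymbol\mu\le2G^\pi(\sigma\sqrt\ell)+\tfrac12\boldsymbol\mu+5H\mathbf c^\pi,$$
which rearranges to the claim.

**Part (b).** Let $\mathbf v_Q$ be the value of $\pi$ under $Q$. Choose each $Q_z$ to come within $\zeta$ of the infimum in Definition 2 at $\underline{\mathbf v}$. Then $\mathbf v_Q\le\underline{\mathbf v}+H\zeta$. Since $\zeta>0$ is arbitrary, it suffices to bound $\mathbf v^\pi-\mathbf v_Q$ for every plausible $Q$.

Now put $e(z)=(\mathbb E_{P_z}-\mathbb E_{Q_z})X_{\mathbf v^\pi}$ and $\mathbf E=G_Q|e|$. Then
$$\mathbf v^\pi-\mathbf v_Q=G_Qe\le\mathbf E.$$
Lemma 3, with the variance under $P$, gives $|e|\le2\sigma\sqrt\ell+B\ell$. Lemma 5 then proves the bound in terms of $\mathbf w$.

To prove (5), note that
$$\mathbf v^\pi\le A^\pi(1+|e|+\gamma Q\mathbf v^\pi),\qquad\mathrm{Var}_QX_{\mathbf v^\pi}\le\tfrac12+2\,\mathrm{Var}_Q(\gamma\mathbf v^\pi).$$
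Lemma 4 gives
$$G_Q\mathrm{Var}_QX_{\mathbf v^\pi}\le H/2+4(B-1)(H+\mathbf E)\le4B(H+\mathbf E).$$
Use Lemma 3 with the variance under $Q$, then Cauchy–Schwarz and $G_Q\ell\le4\mathbf c^\pi$. This gives
$$\mathbf E\le8\sqrt{B(H+\mathbf E)\,\mathbf c^\pi}+4B\mathbf c^\pi\le8\sqrt{BH\mathbf c^\pi}+\tfrac12\mathbf E+36B\mathbf c^\pi.$$

Fix a state $s$ and set $x=\sqrt{B\mathbf c^\pi(s)/H}$. We have shown that $\mathbf E(s)/H\le16x+72x^2$. This is at most $20x$ when $x\le1/20$. When $x>1/20$, (5) follows from $\boldsymbol\mu\le H$. ∎

### A.7 Proof of Corollary 2

Let $M$ be the transition matrix of $\pi$, and regard $\ell$ as a function of the state. For a function $g$ on states, let $\mathbf h_g$ solve the Poisson equation $g=\nu g+\mathbf h_g-M\mathbf h_g$. Then
$$(I-\gamma M)^{-1}g=H\,\nu g+\mathbf h_g-(1-\gamma)(I-\gamma M)^{-1}M\mathbf h_g.$$
The matrix $(1-\gamma)(I-\gamma M)^{-1}M$ is stochastic. Hence
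$$\mathrm{sp}(G^\pi g)\le2\,\mathrm{sp}(\mathbf h_g),\qquad|G^\pi g-H\,\nu g|\le\mathrm{sp}(\mathbf h_g).\tag{10}$$

**The exposure condition.** Let $s^\circ$ attain the minimum in the definition of $T_{\rm hit}$. The difference $\mathbf h_\ell(s)-\mathbf h_\ell(s^\circ)$ is the expected sum of $\ell-\nu\ell$ from $s$ until $s^\circ$ is reached. It lies between $-T_{\rm hit}\,\nu\ell$ and $T_{\rm hit}(\max\ell-\nu\ell)$. By (10), $\mathrm{sp}(\mathbf c^\pi)\le2T_{\rm hit}\max\ell$.

If $t_{\rm mix}$ is finite, any two rows of $M^{t_{\rm mix}}$ are within $1/2$ in total variation. So $\mathrm{sp}(M^k\ell)\le2^{-\lfloor k/t_{\rm mix}\rfloor}\max\ell$. Summing over $k$ gives $\mathrm{sp}(\mathbf c^\pi)\le2t_{\rm mix}\max\ell$.

Together with (6), these bounds give $\mathrm{sp}(\mathbf c^\pi)\le1/42$.

**The loss.** Put $\bar\ell=\nu\ell$ and $b=1+\mathrm{sp}(\mathbf h)$. Since $\ell\ge1/N$, we have $1-\gamma\le\bar\ell$. The $\nu$-average of $(1-\gamma)\mathbf c^\pi$ is $\bar\ell$, so the span bound gives
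$$(1-\gamma)\mathbf c^\pi\le\bar\ell+\frac{1-\gamma}{42}\le\frac{43}{42}\,\bar\ell.$$
Applying (10) to the mean reward gives $B\le2b$ and $(1-\gamma)\mathbf v^\pi\ge J^\pi-b\bar\ell$. By Theorem 2 and (5), with probability at least $1-\delta$,
$$(1-\gamma)\mathbf v^{\hat\pi}\ge J^\pi-b\bar\ell-29\sqrt{b\bar\ell}.$$

The vector of average rewards of $\hat\pi$ is $(1-\gamma)M^\infty\mathbf v^{\hat\pi}$, where $M^\infty$ is the Cesàro limit of the powers of its transition matrix. This matrix is stochastic, so the same lower bound holds for each average reward. If $b\bar\ell\le1$, the loss is at most $30\sqrt{b\bar\ell}$. If $b\bar\ell>1$, that bound is trivial. Finally, $\bar\ell\le\Lambda\sum_s\nu(s)/n(s,\pi(s))$. ∎

## Appendix B: Algorithms

Definition 1 can be implemented by value iteration:

1. Set $\mathbf v\leftarrow0$.
2. Repeat $\mathbf v\leftarrow\hat T\mathbf v$. After $k$ rounds, the distance to $\hat{\mathbf v}$ is at most $\gamma^kH$.
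3. Return a greedy policy.

By Lemma 1, each lower expectation can be found by bisection on $m$. Each bisection step maximizes the concave function $\log\Gamma_m$ of one variable.

An exact solution is not required. Suppose that the returned action at every state is within $\zeta$ of maximal at $\hat{\mathbf v}$. In the notation of Appendix A.2, this means $\hat F(\hat x)\ge\hat x-\zeta$. With (8), it gives $\hat x-x^\circ\le H\zeta$, and hence $F(\hat x)\ge\hat x-2H\zeta$. The returned policy therefore has value at least $\hat{\mathbf v}-2H^2\zeta$.

## Appendix C: Related Work

**Pessimism in FDPO.** The form of our bound is that of Buckman et al. (2021). Jin et al. (2021) prove a related bound for general uncertainty quantifiers. Rashidinejad et al. (2021), Yin and Wang (2021) and Li et al. (2024) develop the tabular theory described in Section 4. Theorem 4(a) is a bound of the same type as theirs, and is included to show that Theorem 2 contains it. Xiao et al. (2021) and Li, Ma and Srebro (2022) establish weighted and adaptive minimax optimality of pessimism in bandit models, up to logarithms.

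**Long horizons.** The closest work to Corollary 2 is Zurek et al. (2025). They introduced the hitting radius, and showed that rarely visited states must be covered. When every pair is sampled equally often, optimal span-based rates without prior knowledge of the span are due to Zurek and Chen (2025).

**Likelihood regions and robust optimization.** Empirical likelihood is due to Owen (1988). Robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005), and the latter use likelihood regions. Filippi et al. (2010) use such regions for optimistic exploration. Van Parys et al. (2021) prove that relative-entropy robustness is least conservative in a large-deviation limit. Li, Kuhn and Sutter (2025) prove a result of this kind for offline reinforcement learning from one trajectory. Those optimality statements are asymptotic and concern value estimates. Theorems 2 and 3 hold for finite samples and concern the value of the returned policy.

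**Proof techniques.** Lemma 1 is the duality of Honda and Takemura (2010). The factor $n+1$ in Theorem 1(B) is the universal portfolio bound of Cover and Ordentlich (1996). Mixture arguments of this kind are used for concentration by Agrawal et al. (2021) and Orabona and Jun (2024). The construction in Theorem 1(A) is an instance of the duality between power utility and Rényi projection; see Larsson et al. (2025).

Freezing one state to obtain independence comes from Agarwal et al. (2020), and is used for FDPO by Li et al. (2024). Appendix A.2 removes the discretization from that argument. The change of measure in Theorem 3 follows the pattern of strong converses in information theory (Arimoto, 1973). Lemma 3 is a standard Hellinger estimate, and Lemma 4 is a version of the total variance argument of Azar et al. (2013).
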